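# Optimal Convergence Exponents of Polynomially Parameter-Dependent Lyapunov Functions for the Worst-Case $L^2$ Gain

Claude

*Autonomous unpublished manuscript*

This paper studies how fast conservatism vanishes as the degree $d$ of a polynomially parameter-dependent Lyapunov function grows. We consider a stable, strictly proper linear system that depends polynomially on a time-invariant parameter in a box. A semidefinite programming problem of degree $d$ is shown to give its worst-case $L^2$ gain with error $O(d^{-2})$. If the worst-case gain is never a multiple singular value of the frequency response, the error is $O((\log d/d)^4)$. This case includes every system with one input or one output. Neither bound needs a minimal realization or an isolated worst-case parameter. Both exponents are optimal: the error is at least a constant times $d^{-2}$ for a two-input two-output system, and at least a constant times $d^{-4}$ for a second-order single-input single-output system. The upper bounds are proved for a general robust Kalman–Yakubovich–Popov problem with a Hurwitz state matrix, provided that it is strictly feasible and has an optimum that is nonsingular at infinite frequency.

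**Keywords:** parameter-dependent Lyapunov functions, robust semidefinite programming, Kalman–Yakubovich–Popov lemma, approximation error, sums of squares, spectral factorization.

## 1. Introduction

Robust performance of an uncertain linear system is commonly certified by a Lyapunov matrix that is polynomial in the parameter. Combined with a sum-of-squares technique [17], this choice leads to a standard semidefinite programming (SDP) problem. Bliman [2] proved that nothing is lost in the limit of large degree; see also Gusev [10]. For robust stability, a sufficient degree can be read off from the Lyapunov equation, whose solution is rational in the parameter [4]. Performance analysis involves a Riccati equation instead, and its solution can become singular at the optimal level.

Oishi [14] pointed out that this theory does not say which degree achieves a prescribed accuracy. He obtained a quantitative result for a different scheme, in which the parameter set is divided, and bounded the error linearly in the size of the subregions. For his general problem, a global polynomial of degree $d$ can leave an error of order $1/d$ (Section 4.1).

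In this paper, we answer the question on the degree for the motivating problem of [14], the worst-case $L^2$ gain, when the parameter set is a box. The answer depends on the multiplicity of the peak singular value.

| Peak singular value | Upper bound for every system | Lower bound for some system |
|---|---|---|
| any multiplicity | $O(d^{-2})$ | $\Omega(d^{-2})$, with two inputs and two outputs |
| simple | $O(d^{-4}\log^4 d)$ | $\Omega(d^{-4})$, with one input and one output |

The upper bounds apply to a finite SDP problem and hence cover both the restriction to a polynomial and the relaxation of the semi-infinite constraint. The lower bounds hold even when that constraint is imposed exactly. A logarithmic gap remains in the second row.

The closest earlier results concern problems without a functional variable. Polynomial kernels give the rate $O(d^{-2})$ for sum-of-squares hierarchies [1, 8, 13]. For scalar polynomials, the optimal rate $d^{-4}$ was recently obtained on the torus by Zhao–Gan [19] and on the cube and other regular sets by Blomenhofer *et al.* [3]. The fourth-root scale behind it goes back to Fefferman–Phong [9]. These results can be applied to a frequency-domain inequality, but they raise the degree in the frequency as well as in the parameter. What they produce is therefore not a Lyapunov matrix for the given state. Controlling the degree in one variable is known to be delicate even for two variables [7]. Our main new tool is a Fejér–Riesz factorization that keeps the degree in the frequency and is analytic in the parameter on the fourth-root scale (Proposition 10). It comes from factorizing a matrix built from the polynomial and its parameter derivatives.

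Section 2 states the problem and Section 3 its approximation. Section 4 gives the upper bounds and their proofs. Section 5 presents the examples for the lower bounds, and Section 6 concludes.

We write $^{\mathrm T}$ and $^*$ for the transpose and the conjugate transpose. The symbols $|\cdot|$, $|\cdot|_\infty$, and $\|\cdot\|$ denote the Euclidean, maximum, and operator norms. For a Hermitian matrix $Q$, we put $Q[\zeta]=\zeta^*Q\zeta$, and $Q\succeq O$ ($Q\succ O$) means positive semidefiniteness (definiteness). The degree of an algebraic or trigonometric polynomial is its largest degree in a single variable, unless a total degree is specified. The letters $C$ and $\delta$ stand for positive constants that may change from line to line. They may depend on the problem data but not on $d$, $h$, $\epsilon$, or a base point.

## 2. Problem

Let $\Theta=[-1,1]^p$; any box with nonempty interior takes this form after scaling. We consider

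$$
P:\quad \text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad E(x)\succeq O,\quad \mathcal F(x,R(\theta);\theta)\succeq O\quad(\forall\theta\in\Theta),
$$

where

$$
\mathcal F(x,R;\theta)=M(x;\theta)-\begin{bmatrix}A(\theta)^{\mathrm T}R+RA(\theta)&RB(\theta)\\ B(\theta)^{\mathrm T}R&O\end{bmatrix}.
$$

The variables are a real vector $x$ and a function $R$ with real symmetric $n\times n$ values. The matrices $A(\theta)\in\mathbb R^{n\times n}$ and $B(\theta)\in\mathbb R^{n\times m}$ are polynomial in $\theta$. The real symmetric matrices $E$ and $M$ are affine in $x$, and $M$ is polynomial in $\theta$. The blocks of $M$ are denoted by $M_{ij}$.

Define

$$
\Xi(\omega,\theta)=\begin{bmatrix}(i\omega I-A(\theta))^{-1}B(\theta)\\ I\end{bmatrix},\qquad \Pi(x;\omega,\theta)=\Xi^*M(x;\theta)\,\Xi
$$

for $\omega\in\mathbb R\cup\{\infty\}$. For every Hermitian $R$, we have

$$
\Xi^*\mathcal F(x,R;\theta)\,\Xi=\Pi(x;\omega,\theta).\tag{1}
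$$

**Example 1.** For the system $\dot\xi=A(\theta)\xi+B(\theta)u$, $y=C(\theta)\xi$ with transfer function $G(s,\theta)$, take $M=\operatorname{diag}(-C(\theta)^{\mathrm T}C(\theta),\,xI)$ and minimize the scalar $x$. Then $\Pi=xI-G^*G$. The least $x$ with $\Pi\succeq O$ everywhere is $\gamma^2$, where $\gamma=\max_{\omega,\theta}\|G(i\omega,\theta)\|$ is the worst-case $L^2$ gain. Up to transposition, scaling, and a Schur complement, this is Example 1 of [14]. $\square$

**Assumption 2.**

(a) $A(\theta)$ is Hurwitz for all $\theta\in\Theta$.

(b) Some $x^\circ$ satisfies $E(x^\circ)\succeq O$ and $\Pi(x^\circ;\omega,\theta)\succ O$ for all $\omega$ and $\theta$.

(c) The minimum of $c^{\mathrm T}x$ subject to $E(x)\succeq O$ and $\Pi(x;\omega,\theta)\succeq O$ $(\forall\omega,\theta)$ is attained at a point $x^\star$ with $M_{22}(x^\star;\theta)\succ O$ on $\Theta$. $\square$

In Example 1, (b) and (c) follow from (a) unless $G$ is identically zero.

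We use two standard forms of the Kalman–Yakubovich–Popov (KYP) lemma for constant data with $A$ Hurwitz [12, 15, 20].

- **(K1)** If $\Pi\succ O$ on $\mathbb R\cup\{\infty\}$, then $\mathcal F\succ O$ has a solution $R$. Moreover, the Riccati equation obtained by setting the Schur complement of $M_{22}$ in $\mathcal F$ to zero has a real symmetric stabilizing solution.
- **(K2)** If $(A,B)$ is controllable and $\Pi\succeq O$ on $\mathbb R$, then $\mathcal F\succeq O$ has a solution $R$.

## 3. Sum-of-squares approach

Let $P_0(d)$ be the problem $P$ with $R$ restricted to polynomials of degree at most $d$. To replace its semi-infinite constraint, we substitute $\theta_i=\cos\tau_i$. We write $A(\tau)$, $\mathcal F(x,R;\tau)$, and so on for the resulting periodic functions of $\tau\in\mathbb R^p$.

Let $\Sigma_d$ be the cone of functions $S(\tau)^*S(\tau)$, where $S$ is a matrix trigonometric polynomial of degree at most $d$ with any number of rows. Membership in $\Sigma_d$ amounts to the existence of a positive semidefinite Gram matrix. Hence

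$$
P(d):\quad \text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad E(x)\succeq O,\quad \mathcal F(x,R(\cos\tau);\tau)\in\Sigma_d,\quad \deg R\le d
$$

is a standard SDP problem. By (1),

$$
c^{\mathrm T}x^\star\le\inf P\le\inf P_0(d)\le\inf P(d).\tag{2}
$$

For $H(\tau)=\sum_\alpha H_\alpha e^{i\alpha^{\mathrm T}\tau}$, put $\|H\|_1=\sum_\alpha\|H_\alpha\|$.

**Lemma 3.** *Let $H$ be a Hermitian trigonometric polynomial. If its degree is at most $d$, then $\|H\|_1I+H\in\Sigma_d$. If $H\succ O$ everywhere, then $H\in\Sigma_{d'}$ for some $d'$.*

*Proof.* Pair the terms with indices $\pm\alpha\ne0$. With $K=H_\alpha e^{i\alpha^{\mathrm T}\tau}$ and $a=\|H_\alpha\|>0$,

$$
2aI+K+K^*=a^{-1}(aI+K)^*(aI+K)+(aI-a^{-1}H_\alpha^*H_\alpha)\in\Sigma_d .
$$

Together with $\|H_0\|I+H_0\succeq O$, this gives the first claim. For the second, choose $a>0$ with $H\succ aI$. A long enough Fourier partial sum $S$ of the smooth function $(H-aI)^{1/2}$ satisfies $\|H-aI-S^*S\|_1\le a$, and the first claim applies. $\square$

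The next lemma reduces an error bound to approximate feasibility at $x^\star$.

**Lemma 4.** *Under Assumption 2, there are $C$ and $d_0$ with the following property. If $d\ge d_0$, $\epsilon>0$, and a Hermitian trigonometric polynomial $R$ of degree at most $d$ satisfies*

$$
\mathcal F(x^\star,R(\tau);\tau)+\epsilon I\in\Sigma_d,\tag{3}
$$

*then $\inf P(d)-c^{\mathrm T}x^\star\le C\epsilon$.*

*Proof.* The data and the convex cone $\Sigma_d$ are invariant under complex conjugation and under each reflection $\tau_i\mapsto-\tau_i$. After averaging, $R$ is real and even in each variable, hence a polynomial in $\cos\tau$ of degree at most $d$.

By (K1), a partition of unity, and the Weierstrass theorem, some polynomial $R^\circ$ satisfies $\mathcal F(x^\circ,R^\circ;\theta)\succ O$ on $\Theta$, as in [2]. Lemma 3 gives $\mathcal F(x^\circ,R^\circ;\tau)-aI\in\Sigma_{d_0}$ for some $a>0$ and $d_0\ge\deg R^\circ$. With $\lambda=\epsilon/(\epsilon+a)$, the pair $(1-\lambda)(x^\star,R)+\lambda(x^\circ,R^\circ)$ is feasible for $P(d)$. $\square$

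## 4. Upper bounds on the approximation error

### 4.1. Upper bounds

**Theorem 5.** *Under Assumption 2, $\inf P=c^{\mathrm T}x^\star$, and there is $C$ such that, for all sufficiently large $d$,*

$$
0\le\inf P(d)-\inf P\le\frac{C}{d^2}.
$$

**Theorem 6.** *In addition to Assumption 2, suppose that*

$$
\dim\ker\Pi(x^\star;\omega,\theta)\le1\qquad(\forall\omega\in\mathbb R,\ \forall\theta\in\Theta).\tag{4}
$$

*Then there is $C$ such that, for all sufficiently large $d$,*

$$
0\le\inf P(d)-\inf P\le C\Big(\frac{\log d}{d}\Big)^4 .
$$

Condition (4) restricts only the rank. The set of worst-case parameters may be singular or of positive dimension, and the peak may be flat to any order.

**Corollary 7.** *In Example 1, let $A(\theta)$ be Hurwitz on $\Theta$ and $\gamma>0$. As $\epsilon\to0$, the problem $P(d)$ certifies the gain $\gamma+\epsilon$ with $d=O(\epsilon^{-1/2})$. If $\gamma$ is never a multiple singular value of $G(i\omega,\theta)$, then $d=O(\epsilon^{-1/4}\log(1/\epsilon))$ suffices. This applies in particular to a system with one input or one output.*

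The KYP structure is essential here. Consider minimization of $x$ subject to $-1\le\phi(\theta)\le1$ and $x+\theta\phi(\theta)\ge\pm\theta$ on $[-1,1]$. This is a strictly feasible problem in the class of [14], with optimal value zero. Every feasible pair satisfies $0\le|\theta|-\theta\phi(\theta)\le x$. By Bernstein's theorem on the approximation of $|\theta|$, a polynomial $\phi$ of degree $d$ forces $x\ge\delta/d$.

In the rest of this section, $x=x^\star$ is fixed and omitted from $M$, $\Pi$, and $\mathcal F$.

### 4.2. Proof of Theorem 5

We first need pointwise solutions with a common bound. The invariant-subspace argument is classical [12].

**Lemma 8.** *For each $\sigma\in\mathbb R^p$, there is a real symmetric $X_\sigma$ with $\mathcal F(X_\sigma;\sigma)\succeq O$ and $\|X_\sigma\|\le C$.*

*Proof.* Replace $M$ by $M+\epsilon I$ with $0<\epsilon\le1$, and let $X$ be the stabilizing solution in (K1). It suffices to bound $X$ uniformly in $(\sigma,\epsilon)$ and then let $\epsilon\to0$. Put $\tilde A=A-BM_{22}^{-1}M_{21}$. The graph $\{(\xi,X\xi)\}$ is invariant under

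$$
\mathcal H=\begin{bmatrix}\tilde A&BM_{22}^{-1}B^{\mathrm T}\\ M_{11}-M_{12}M_{22}^{-1}M_{21}&-\tilde A^{\mathrm T}\end{bmatrix},
$$

and $\mathcal H$ is Hurwitz on it.

From any sequence of pairs $(\sigma,\epsilon)$, extract a subsequence along which $\cos\sigma$, $\epsilon$, and the graphs converge. The matrices $\mathcal H$ converge by Assumption 2 (c). The limit subspace $L$ is invariant, with spectrum in the closed left half-plane. It also satisfies $\xi^{\mathrm T}\lambda'=\lambda^{\mathrm T}\xi'$ for $(\xi,\lambda),(\xi',\lambda')\in L$.

Suppose that $(0,\lambda)\in L$. Applying this identity to $(0,\lambda)$ and $\mathcal H(0,\lambda)$ gives $B^{\mathrm T}\lambda=0$, so $\mathcal H(0,\lambda)=(0,-A^{\mathrm T}\lambda)$. Such vectors thus form an invariant subspace of $L$ with spectrum in the open right half-plane, which must be trivial. Hence $L$ is a graph, and $X$ converges along the subsequence. $\square$

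The polynomial kernel method [1, 8, 13] cannot be applied directly to $X_\sigma$, because the coefficient of $R$ in $\mathcal F$ depends on the parameter. We remove this dependence by making $\dot\xi$ a free input.

*Proof of Theorem 5.* Put $\rho(\tau)=\sum_i(1-\cos\tau_i)$ and $\zeta=(\xi,u)$. Define a Hermitian form in $(\xi,v,u)$ by

$$
\Lambda_{\sigma,\tau}=M(\tau)[\zeta]+2\operatorname{Re}\xi^*X_\sigma w+C_1\big(|w|^2+\rho(\tau-\sigma)|u|^2\big),\qquad w=v-A(\tau)\xi-B(\tau)u .
$$

*Step 1.* We show that, for a large constant $C_1$, this form is nonnegative whenever $v=i\omega\xi$ with $\omega$ real.

By periodicity, assume $|\tau-\sigma|_\infty\le\pi$, so that $\Delta=|\tau-\sigma|$ satisfies $\Delta^2\le C\rho(\tau-\sigma)$. Put $Q_\tau=\mathcal F(X_\sigma;\tau)$ and $\zeta_\tau=\Xi(\omega,\tau)u$. The first two terms of $\Lambda_{\sigma,\tau}$ add up to $Q_\tau[\zeta]$. Also $\zeta-\zeta_\tau=((i\omega I-A(\tau))^{-1}w,0)$ has norm at most $C|w|$.

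By (1), the function $g(\tau)=Q_\tau[\zeta_\tau]=\Pi(\omega,\tau)[u]$ is nonnegative on $\mathbb R^p$. Its Hessian is bounded by $C|u|^2$, uniformly in $\omega$. Taylor's formula gives $|\nabla g|^2\le C|u|^2g$, so $\sqrt g$ has Lipschitz constant $C|u|$. Since $O\preceq Q_\sigma\preceq CI$,

$$
|Q_\tau\zeta_\tau|\le|Q_\sigma\zeta_\sigma|+C\Delta|u|\le C\big(\sqrt{g(\sigma)}+\Delta|u|\big)\le C\big(\sqrt{g(\tau)}+\Delta|u|\big).
$$

Therefore

$$
Q_\tau[\zeta]\ge g(\tau)-C\big(\sqrt{g(\tau)}+\Delta|u|\big)|w|-C|w|^2\ge-C\big(|w|^2+\Delta^2|u|^2\big),
$$

which proves the claim.

Now apply (K2) to the controllable system $\dot\xi=-\xi+v'$ with input $(v',u)$, where $v=v'-\xi$. We obtain Hermitian matrices $Y_{\sigma,\tau}$ such that

$$
\Lambda_{\sigma,\tau}-2\operatorname{Re}\xi^*Y_{\sigma,\tau}v\ge0\qquad(\forall\xi,v,u).\tag{5}
$$

*Step 2.* Let $r=\lfloor d/4\rfloor$, and let $k(\tau)$ be the product of the squared Fejér kernels of degree $r$ in $\tau_1,\dots,\tau_p$. Below, sums run over a uniform grid on the torus, fine enough to integrate exactly the products of $k$ with polynomials of the fixed degrees involved. Normalize $k$ so that $\sum_\sigma k(\tau-\sigma)=1$. Averaging with this Jackson kernel multiplies $e^{i\alpha^{\mathrm T}\tau}$ by $1+O(|\alpha|^2/r^2)$. Define

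$$
R(\tau)=\sum_{\sigma,\sigma'}k(\tau-\sigma)k(\tau-\sigma')Y_{\sigma,\sigma'},
$$

whose degree is at most $d$.

As a function of $\tau$, the form $\Lambda_{\sigma,\tau}$ has fixed degree and, by Lemma 8, bounded coefficients. Hence $\sum_{\sigma'}k(\tau-\sigma')\Lambda_{\sigma,\sigma'}-\Lambda_{\sigma,\tau}$ has fixed degree and coefficients $O(r^{-2})$. Multiply (5) at $(\sigma,\sigma')$ by $k(\tau-\sigma)k(\tau-\sigma')$, take the sum, and substitute $v=A(\tau)\xi+B(\tau)u$. For large $d$, this gives

$$
\mathcal F(R(\tau);\tau)+C_1\rho_r\operatorname{diag}(O,I)+\sum_\sigma k(\tau-\sigma)D_\sigma(\tau)\in\Sigma_d .
$$

Here $\rho_r=\sum_\sigma k(\tau-\sigma)\rho(\tau-\sigma)$ is a constant of order $r^{-2}$, and $D_\sigma$ has fixed degree with $\|D_\sigma\|_1\le Cr^{-2}$. By Lemma 3, $\sum_\sigma k(\tau-\sigma)(Cr^{-2}I-D_\sigma)\in\Sigma_d$. Adding this and a constant positive semidefinite matrix yields (3) with $\epsilon=O(d^{-2})$. Lemma 4 and (2) complete the proof. $\square$

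### 4.3. A factorization that keeps the degree in the frequency

For Theorem 6, we need Lyapunov matrices that are analytic on a neighborhood of size $h$ when the constraint is relaxed by only $h^4$. The usual spectral factor is too singular for this purpose. For $\omega^2+\tau^2+h^4$, it contains $\sqrt{\tau^2+h^4}$, whose branch points are at distance $h^2$ from the origin.

We begin with a completion lemma. A lemma of this kind, also proved through moments, underlies the torus bound in [19, Section 10.4]; see also [21]. We include a proof of the form that we need.

**Lemma 9.** *There is a constant $\kappa_p$ such that, if a real polynomial $q$ of total degree at most three satisfies $q(t)+|t|^4\ge0$ on $\mathbb R^p$, then $q(t)+\kappa_p|t|^4$ is a sum of squares.*

*Proof.* The cone of sums of squares of total degree at most four is closed. It is therefore enough to show $L(q+\kappa_p|t|^4)\ge0$ for every linear functional $L$ that is positive on nonzero squares and has $L(1)=1$. We construct a random vector $T$ that has the moments of $L$ up to order three and satisfies $\mathbb E|T|^4\le\kappa_pL(|t|^4)$. Then $L(q)=\mathbb Eq(T)\ge-\kappa_pL(|t|^4)$.

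The existence of such a $T$ is invariant under scaling, so let $L(|t|^4)=1$. By the Cauchy–Schwarz inequality, all moments of $L$ are then bounded by constants depending only on $p$. Subtract the mean and rotate, obtaining coordinates $y$ with $L(y)=0$ and $L(yy^{\mathrm T})=\operatorname{diag}(\sigma_i^2)$, $0<\sigma_i\le1$. For each cubic monomial $y^\alpha$, put $m_\alpha=L(y^\alpha)$ and $\sigma_\alpha=\min\{\sigma_i:\alpha_i>0\}$. The same inequality gives $|m_\alpha|\le C\sigma_\alpha$.

Fix a bounded centered random vector $W_\alpha$, supported on the coordinates occurring in $y^\alpha$, whose only nonzero third moment is $\mathbb EW_\alpha^\alpha=1$. To obtain one, perturb the uniform density on a centered cube by a small cubic polynomial orthogonal to all other monomials of total degree at most three, and rescale.

For a small constant $\eta$, let $Y_\alpha$ equal $\operatorname{sgn}(m_\alpha)W_\alpha/(\eta\sigma_\alpha)$ with probability $|m_\alpha|(\eta\sigma_\alpha)^3$, and zero otherwise. Its only possibly nonzero third moment is $m_\alpha$, and

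$$
\mathbb EY_\alpha Y_\alpha^{\mathrm T}\preceq C\eta\operatorname{diag}(\sigma_i^2),\qquad\mathbb E|Y_\alpha|^4\le C/\eta .
$$

Choose $\eta$, depending only on $p$, so that these covariances sum to at most $\operatorname{diag}(\sigma_i^2)$. Add independent copies of the $Y_\alpha$ and an independent centered Gaussian vector with the remaining covariance. Second and third moments of independent centered vectors are additive. Undoing the rotation and the centering therefore gives $T$. $\square$

For a holomorphic matrix function, write $H^\sim(z,\tau)=H(1/\bar z,\bar\tau)^*$. This function is holomorphic and equals $H^*$ for $|z|=1$ and real $\tau$.

**Proposition 10.** *Let $\varphi(z,\tau)=\sum_{|j|\le\nu}\varphi_j(\tau)z^j$ be scalar, with coefficients holomorphic and bounded by $K$ for $|\operatorname{Im}\tau|_\infty<r_0$. Suppose that $\varphi\ge h^4$ for $|z|=1$ and real $\tau$, where $0<h\le\min(1,r_0/2)$. Then, for each $\tau_0\in\mathbb R^p$,*

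$$
\varphi=s^\sim s,\qquad s(z,\tau)=\sum_{j=0}^{\nu}s_j(\tau)z^j\in\mathbb C^{p+1},
$$

*where the $s_j$ are holomorphic and bounded by $C$ for $|\tau-\tau_0|_\infty<\delta h$. The constants $C$ and $\delta$ depend only on $p,\nu,K,r_0$.*

*Proof. Step 1: squares at each frequency.* Put $g(z,t)=h^{-4}\varphi(z,\tau_0+ht)$, and let $g_3$ be its cubic Taylor polynomial in $t$. For $|z|=1$, we have $|g-g_3|\le C_2|t|^4$, both for all real $t$ and for complex $|t|_\infty\le1$. Hence $g_3-1+C_2|t|^4\ge0$ on $\mathbb R^p$. Put

$$
g_4=g_3+(\kappa_pC_2+1)|t|^4 .
$$

By Lemma 9 and the identity $1+|t|^4=\frac12(1+|t|^2)+(|t|^2-\frac14)^2+\frac7{16}$, the polynomial $g_4-\frac12(1+|t|^2)$ is a sum of squares in $t$. With $\mu(t)=[1\ \ t^{\mathrm T}]^{\mathrm T}$, we can thus write, for real $t$,

$$
g_4(z,t)=|V(z)\mu(t)+w(z,t)|^2 .
$$

Here $V$ is a real matrix with $V^{\mathrm T}V\succeq I/2$, and $w$ is a real vector of quadratic forms in $t$. Both can be taken measurable in $z$, since the Gram matrix of least Frobenius norm is a semialgebraic function of $z$. The quartic terms give $|w|^2=(\kappa_pC_2+1)|t|^4$, so the coefficients of $w$ are bounded by $C$. Since $g_4\le Ch^{-4}$ on the unit cube, $\|V\|\le Ch^{-2}$.

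*Step 2: adjoining the derivatives.* Define

$$
\tilde V=V+[\,-w\ \ \partial_1w\ \cdots\ \partial_pw\,],\qquad\Phi=\tilde V^{\mathrm T}\tilde V+(g-g_4)\operatorname{diag}(1,0,\dots,0).
$$

Euler's identity gives $\tilde V\mu=V\mu+w$, and the last $p$ columns of $\tilde V$ are the $t$-derivatives of this vector. Consequently,

$$
\mu^{\mathrm T}\Phi\mu=g,\qquad\Phi\mu=\Big[\,g-\tfrac12\textstyle\sum_it_i\partial_ig_4\quad\tfrac12\partial_1g_4\ \cdots\ \tfrac12\partial_pg_4\Big]^{\mathrm T}.\tag{6}
$$

Although $\Phi$ is merely measurable in $z$, the vector $\Phi\mu$ contains only the powers $z^j$ with $|j|\le\nu$.

A bounded and uniformly positive definite matrix function on the circle has a spectral factor that belongs to $H^\infty$ together with its inverse [16]. Let $V^{\mathrm T}V=W^*W$ be such a factorization. Then $\|VW^{-1}\|=1$, $\|W^{-1}\|\le\sqrt2$, and $\|W\|\le Ch^{-2}$ almost everywhere. It follows that $\Psi(t)=W^{-*}\Phi(\cdot,t)W^{-1}$ is a holomorphic $L^\infty$-valued function with

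$$
\|\Psi(t)-I\|_{L^\infty}\le C|t|\le\tfrac13\qquad(|t|_\infty<\delta).
$$

*Step 3: factorization.* Let $\mathcal P_+$ be the projection onto the nonnegative powers of $z$. A Neumann series solves $\mathcal P_+(\Psi X)=I$ for a square matrix $X(t)$ with entries in $H^2$. The solution is holomorphic in $t$, and $X-I$ has norm at most $1/2$ as a map from $\mathbb C^{p+1}$ to $H^2$. In particular, its constant term $X_0$ satisfies $\|X_0-I\|\le1/2$.

Let $t$ be real. The integrable function $X^*(\Psi X)$ is Hermitian and contains no positive power of $z$. It is therefore constant, and $X^*\Psi X=X_0\succ O$. Hence $XX_0^{-1}X^*=\Psi^{-1}$. Put

$$
s=h^2X_0^{-1/2}X^*W^{-*}(\Phi\mu)=h^2X_0^{-1/2}(\Psi X)^*W\mu .
$$

By (6), the first expression contains no power above $\nu$. The second contains no negative power. So $s$ is a polynomial in $z$ of degree at most $\nu$, and

$$
s^*s=h^4\mu^{\mathrm T}W^*\Psi W\mu=h^4g=\varphi .
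$$

Finally, $h^2X_0(t)^{-1/2}X(\bar t)^*\Psi(t)W\mu(t)$ is holomorphic in $t$ and bounded by $C$ in $L^2$. Its Fourier coefficients extend the $s_j$ to complex $t$. $\square$

### 4.4. Local Lyapunov matrices

We next pass from the scalar factorization to the given state space.

**Proposition 11.** *Under Assumption 2 and (4), there are positive constants $h_0,\delta,C,C_3$ with the following property. For every $\tau_0\in\mathbb R^p$ and $0<h\le h_0$, there are matrices $R(\tau)$ and $S(\tau)$ of fixed sizes, holomorphic and bounded by $C$ for $|\tau-\tau_0|_\infty<\delta h$, such that for real $\tau$*

$$
R(\tau)=R(\tau)^*,\qquad\mathcal F(R(\tau);\tau)+C_3h^4I=S(\tau)^*S(\tau).
$$

*Proof.* Call a function *tame* if it is holomorphic and bounded by $C$ for $|\tau-\tau_0|_\infty<\delta h$, with constants independent of $h$ and $\tau_0$. Sums, products, and $^\sim$ preserve tameness. If a tame matrix is Hermitian and uniformly positive definite at $\tau_0$, its inverse and principal square root are tame. This follows from Cauchy's estimate after $\delta$ is reduced. By compactness, it suffices to treat $\tau_0$ in a neighborhood of an arbitrary fixed real point $\tau_*$.

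*Step 1: discrete time.* With $v=A\xi+Bu$, put $\eta=(\xi-v)/\sqrt2$ and $\eta^+=(\xi+v)/\sqrt2$. The change of variables $(\xi,u)\mapsto(\eta,u)$ is invertible, and $\eta^+=\hat A\eta+\hat Bu$ with $\hat A=(I+A)(I-A)^{-1}$ Schur stable. Let $\hat M$ represent the form $M[(\xi,u)]+\epsilon|u|^2$ in the new variables. Then

$$
\mathcal F(R;\tau)[(\xi,u)]+\epsilon|u|^2=\hat M[(\eta,u)]-R[\eta^+]+R[\eta].\tag{7}
$$

Define

$$
\hat\Xi=\begin{bmatrix}(zI-\hat A)^{-1}\hat B\\ I\end{bmatrix},\quad\hat\Pi=\hat\Xi^\sim\hat M\hat\Xi,\quad a=\det(zI-\hat A),\quad\varphi=(a^\sim a)^m\det\hat\Pi .
$$

At $z=(1+i\omega)/(1-i\omega)$, we have $\hat\Pi=\Pi+\epsilon I$. The function $\varphi$ is a Laurent polynomial with exponents in $[-nm,nm]$. Its coefficients are bounded and holomorphic in a fixed strip around real $\tau$, for $0\le\epsilon\le1$.

By (4) and Assumption 2 (c), $\operatorname{tr}\operatorname{adj}\Pi$ has a positive minimum. Since $\det(\Pi+\epsilon I)\ge\epsilon\operatorname{tr}\operatorname{adj}\Pi$, there is $C_3$ with $\varphi\ge\epsilon/C_3$ on the circle for all real $\tau$. We take $\epsilon=C_3h^4$. Proposition 10 gives a tame $s$ with $\varphi=s^\sim s$.

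*Step 2: an analytic matrix identity.* Put $Y=\hat\Pi+\operatorname{adj}\hat\Pi$. By (4), $Y$ is positive definite on the circle, even for $\epsilon=0$. It commutes with $\hat\Pi$, and $\hat\Pi Y=\hat\Pi^2+(\det\hat\Pi)I$. Thus

$$
\hat\Pi=\hat\Pi Y^{-1}\hat\Pi+\varphi\,(a^\sim a)^{-m}Y^{-1}.\tag{8}
$$

At $(\tau,\epsilon)=(\tau_*,0)$, the function $\varphi$ is nonzero at $z=-1$ by Assumption 2 (c). For nearby $(\tau,\epsilon)$, let $q$ be the monic polynomial in $z$ whose zeros, with multiplicity, are those zeros of $\varphi$ that tend to the circle as $(\tau,\epsilon)\to(\tau_*,0)$. By the Weierstrass preparation theorem, $q$ is holomorphic in $(\tau,\epsilon)$, and $\varphi/q$ is holomorphic and nonzero near the circle. Put $\varrho=q^\sim q$. Then $\varrho/\varphi$ is holomorphic near the circle. For a small constant $\beta>0$, the matrix

$$
Z=(a^\sim a)^{-m}Y^{-1}-\beta(\varrho/\varphi)\hat\Xi^\sim\hat\Xi
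$$

is positive definite on the circle at $(\tau_*,0)$.

Fix a thin annulus $\mathbb A=\{\rho_0^{-1}\le|z|\le\rho_0\}$ and then a small neighborhood of $(\tau_*,0)$. We may assume that $\hat\Xi$, $(zI-\hat A)^{-1}$, $Y^{-1/2}$, and $Z^{1/2}$ are holomorphic and bounded there. We may also assume that all zeros of $\varrho$ are interior to $\mathbb A$ and that $|\varrho|\ge\delta$ on $\partial\mathbb A$. Tameness of a function of $(z,\tau)$ refers to this annulus.

Put

$$
J=[O\ \ I],\quad T=[zI-\hat A\ \ -\hat B],\quad\Gamma=\begin{bmatrix}(zI-\hat A)^{-1}\\O\end{bmatrix},\quad S_0=\begin{bmatrix}Y^{-1/2}\hat\Pi\\ s\otimes Z^{1/2}\end{bmatrix}J .
$$

By (8), $S_0^\sim S_0=(\hat\Xi J)^\sim(\hat M-\beta\varrho I)\hat\Xi J$. Since $I=\hat\Xi J+\Gamma T$, we obtain

$$
\hat M=S_0^\sim S_0+\beta\varrho I+T^\sim N_0+N_0^\sim T,\tag{9}
$$

where $N_0=\Gamma^\sim(\hat M-\beta\varrho I)(\hat\Xi J+\frac12\Gamma T)$. Both $S_0$ and $N_0$ are tame.

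*Step 3: a polynomial matrix identity.* For a tame $H$, put

$$
H^\flat(z)=\frac1{2\pi i}\oint_{\partial\mathbb A}\frac{H(z')\,dz'}{\varrho(z')(z'-z)} .
$$

By Cauchy's formula, $H-\varrho H^\flat$ is a tame Laurent polynomial of bounded degree, because $(\varrho(z')-\varrho(z))/(z'-z)$ is a Laurent polynomial in $z$. The $j$th Laurent coefficient of $H^\flat$ is bounded by $C\rho_0^{-|j|}$. Let $H'$ be the part of $H^\flat$ with $|j|>l$. Then $H-\varrho H'$ is a Laurent polynomial.

Apply this construction to define $S_1=S_0-\varrho S_0'$ and $N=N_0-\varrho N_0'$. By (9),

$$
\hat M-S_1^\sim S_1-T^\sim N-N^\sim T=\varrho\,(\beta I+D).
$$

Here $D=D^\sim$ is holomorphic inside $\mathbb A$, and the norms of its Laurent coefficients sum to at most $C\rho_0^{-l}$. Fix the constant $l$ so that this bound is at most $\beta/4$. The left-hand side is a Laurent polynomial, and all zeros of $\varrho$ are interior to $\mathbb A$. Hence $D$ is a Laurent polynomial, with exponents in a fixed range $[-l',l']$.

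Let $e(z)=[I\ \ zI\ \cdots\ z^{l'}I]^{\mathrm T}$. By the proof of Lemma 3, $\frac\beta2I+D(z,\tau_0)=e^\sim\mathcal Ge$ for a bounded matrix $\mathcal G\succeq\frac{\beta}{4(l'+1)}I$. Add the coefficients of $D(z,\tau)-D(z,\tau_0)$ to the first block row and column of $\mathcal G$. This extends the identity to all $\tau$ with a tame $\mathcal G(\tau)$.

Now stack the three matrices $S_1$, $q\,\mathcal G^{1/2}e$, and $\sqrt{\beta/2}\,qI$, each multiplied by a suitable power of $z$. We get a tame polynomial $\hat S$ in $z$, of fixed degree $K\ge1$, with

$$
\hat M=\hat S^\sim\hat S+T^\sim N+N^\sim T.\tag{10}
$$

The powers are chosen so that the last block of $\hat S$ has leading term $\sqrt{\beta/2}\,z^KI$ and no exponent of $N$ exceeds $K$.

*Step 4: elimination of the additional states.* We use a Schur complement, as in the approach of [6] to the Fejér–Riesz theorem. Let $\tau$ be real. Consider a trajectory $\zeta_k=(\eta_k,u_k)$, $k\ge0$, of $\eta_{k+1}=\hat A\eta_k+\hat Bu_k$ with finitely supported input, and put $\zeta_k=0$ for $k<0$. Let $z$ act by $(z\zeta)_k=\zeta_{k+1}$. Then $T\zeta$ vanishes except for $(T\zeta)_{-1}=\eta_0$. Parseval's identity and (10) give

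$$
U:=\sum_{k\ge0}\big(\hat M[\zeta_k]-|(\hat S\zeta)_k|^2\big)=\sum_{k=-K}^{-1}|(\hat S\zeta)_k|^2+2\operatorname{Re}\eta_0^*(N\zeta)_{-1}.
$$

The right-hand side shows that $U$ is a tame Hermitian form in $\eta_0$ and $\mathbf u_0=(u_0,\dots,u_{K-1})$ alone.

If $\eta_0=0$, the last block of $\hat S$ contributes $\beta/2$ times the squared norm of a bounded unit triangular matrix applied to $(\zeta_0,\dots,\zeta_{K-1})$. So the $\mathbf u_0$-block $U_{22}$ is uniformly positive definite. Completing the square gives tame matrices $L$ and $R$ with

$$
U(\eta_0,\mathbf u_0)=|U_{22}^{1/2}(\mathbf u_0-L\eta_0)|^2-R[\eta_0].
$$

With $\mathbf u_1=(u_1,\dots,u_K)$, the definition of $U$ implies

$$
U(\eta_0,\mathbf u_0)=\hat M[\zeta_0]-|(\hat S\zeta)_0|^2+U(\eta_1,\mathbf u_1).
$$

Given $\zeta_0$, choose $\mathbf u_1=L\eta_1$. Then

$$
\hat M[\zeta_0]-R[\eta_1]+R[\eta_0]=|(\hat S\zeta)_0|^2+|U_{22}^{1/2}(\mathbf u_0-L\eta_0)|^2 .
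$$

Both vectors on the right are tame linear functions of $\zeta_0$. Use (7) and add the square $\epsilon|\xi|^2$ to finish the proof. $\square$

### 4.5. Proof of Theorem 6

We join the local solutions with the cutoff functions of [11, Section 1.4] and then truncate a Fourier series. For large $d$, put

$$
r=\lfloor d/2\rfloor,\qquad N=\lceil(2p+4)\log r\rceil,\qquad\ell=5eN/r,\qquad h=4\ell/\delta,
$$

with $\delta$ from Proposition 11. Apply that proposition at the points of an $\ell$-dense finite grid on the torus. Assign to each $\sigma$ the pair $(R_\sigma,S_\sigma)$ of a nearest grid point. This pair is holomorphic and bounded for $|\tau-\sigma|_\infty<3\ell$.

Let $\chi_1$ be the convolution of the indicator function of $[-\ell/2,\ell/2]$ with $N$ centered uniform probability densities of width $\ell/N$. It is supported in $[-\ell,\ell]$, and it satisfies $\int\chi_1^2\ge\ell/2$ and $|\chi_1^{(j)}|\le(2N/\ell)^j$ for $0\le j\le N$. Let $\chi(\tau)=\prod_i\chi_1(\tau_i)$, normalized so that $\int\chi^2=1$ on the torus. Define

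$$
R(\tau)=\int\chi(\tau-\sigma)^2R_\sigma(\tau)\,d\sigma,\qquad S(\tau)\zeta=\big(\chi(\tau-\sigma)S_\sigma(\tau)\zeta\big)_\sigma\in L^2(d\sigma).
$$

Since $\mathcal F$ is affine in $R$, we have $\mathcal F(R;\tau)+C_3h^4I=S^*S$ for all real $\tau$.

Both $R$ and $S$ are bounded by $C$. By Cauchy's estimate and Leibniz's rule, their $N$th derivatives in any one variable are bounded by $C(5N/\ell)^N=C(r/e)^N$. Hence their Fourier coefficients of index $\alpha\ne0$ are bounded by $Ce^{-N}(r/|\alpha|_\infty)^N$. The partial sums $R_r$ and $S_r$ over $|\alpha|_\infty\le r$ thus have uniform error at most $Ce^{-N}r^p\le Cr^{-p-4}$.

The function $S_r^*S_r$ has a finite positive semidefinite Gram matrix and so belongs to $\Sigma_d$. The residual

$$
D=\mathcal F(R_r;\tau)+C_3h^4I-S_r^*S_r
$$

has degree at most $d$ and uniform norm at most $Cr^{-p-4}$. Therefore $\|D\|_1\le Cd^{-4}$. By Lemma 3, $R_r$ satisfies (3) with $\epsilon=C_3h^4+Cd^{-4}=O((\log d/d)^4)$. Lemma 4 and (2) give the theorem. $\square$

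## 5. Examples and lower bounds

The following bounds concern $P_0(d)$. They consequently apply to every method that searches for a polynomial $R$ of degree $d$ in $P$, however it verifies the constraint.

**Theorem 12.** *There are systems as in Example 1, with $A(\theta)$ Hurwitz on $\Theta$ and $\gamma=1$, and a constant $\delta>0$ such that the following hold for all $d\ge1$.*

(a) *For a second-order single-input single-output system with three parameters, $\inf P_0(d)-\inf P\ge\delta d^{-4}$.*

(b) *For a two-input two-output system with at most seven parameters, $\inf P_0(d)-\inf P\ge\delta d^{-2}$. The same holds for a three-input three-output system with at most two parameters.*

We work on a small cube centered at the origin, which can be rescaled to $\Theta$. If a bound $\delta d^{-j}$ fails, monotonicity in $d$ gives a sequence $d\to\infty$ and feasible pairs $(1+\epsilon_d,R_d)$ with $0\le d^j\epsilon_d\to0$. We exclude this by rescaling at the origin.

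**Lemma 13.** *Let $w_d$ be matrix polynomials of degree at most $d$ with $\|w_d(\theta)\|\le C(|\theta|+1/d)^j$ on a fixed cube $[-r,r]^p$, where $j$ is a positive integer and $d\to\infty$. Then a subsequence of $d^jw_d(t/d)$ converges to a holomorphic function near $t=0$.*

*Proof.* Let $d'\in\{d,d+1\}$ be odd, and let $T_{d'}$ be the Chebyshev polynomial. The polynomial $\mu_d(\theta)=\prod_iT_{d'}(\theta_i/r)/(d'\theta_i/r)$ satisfies $|\mu_d(0)|=1$. On the cube, it is bounded by $\prod_i\min(1,r/(d|\theta_i|))$. Hence $\mu_d$ and $d^j\mu_d^jw_d$ are bounded there and have degree $O(d)$.

By Bernstein's inequality, a univariate polynomial of degree $k$ bounded by one on $[-1,1]$ is bounded by $e^{k|s|}$ at complex $s$. So both functions, evaluated at $t/d$, are bounded for complex $|t|_\infty\le1$. Cauchy's estimate gives $|\mu_d(t/d)|\ge1/2$ on a smaller fixed polydisc, where Montel's theorem applies. $\square$

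*Proof of Theorem 12 (a).* On $[-1/4,1/4]^3$, put

$$
a=(\theta_1+\theta_2+\theta_3)^2-\theta_1^2,\qquad b=(\theta_1^2-\theta_2^2)^2+(\theta_1^2-\theta_3^2)^2,\qquad k=2-a/2,
$$

and consider the mass–spring–damper system

$$
\dot\xi_1=\xi_2,\qquad\dot\xi_2=-k\xi_1-2\xi_2+u,\qquad y=(k-b)\xi_1 .
$$

It is stable, $2k-b\ge2$, and

$$
1-|G(i\omega,\theta)|^2=\frac{\omega^4+a\omega^2+b(2k-b)}{(k-\omega^2)^2+4\omega^2}.
$$

Put $\Delta=\big||\theta_2|-|\theta_1|\big|+\big||\theta_3|-|\theta_1|\big|$. Then $|\theta_1+\theta_2+\theta_3|\ge|\theta_1|-\Delta$, which gives $a\ge-2|\theta_1|\Delta\ge-2\sqrt{2b}$. The numerator is therefore at least $(\omega^2-\sqrt{2b})^2$. It vanishes at $(\omega,\theta)=0$, so $\gamma=1$.

Suppose that $d^4\epsilon_d\to0$. Put $x=1+\epsilon_d$ and $w_d=xk-(R_d)_{12}$. In the coordinates $(\xi_1,\xi_2,\dot\xi_2)$, the form $\mathcal F$ has the $(1,3)$ entry $w_d$ and the diagonal entries

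$$
\epsilon_dk^2+b(2k-b),\qquad xa+2w_d,\qquad x .
$$

Positive semidefiniteness implies $xa+2w_d\ge0$ and $w_d^2\le x(\epsilon_dk^2+b(2k-b))$. Lemma 13 with $j=2$ gives a real analytic $w$ with

$$
a+2w\ge0,\qquad w^2\le4b
$$

near the origin. Since $w=O(|t|^2)$, its quadratic Taylor term $w_2$ satisfies the same inequalities on $\mathbb R^3$.

The form $w_2$ vanishes at all points $(\pm1,\pm1,\pm1)$, so it is diagonal with zero trace. Its values at $(2,-1,-1)$, $(-1,2,-1)$, and $(-1,-1,2)$ thus sum to zero. The values of $a$ at these points sum to $-6$, which contradicts $a+2w_2\ge0$. $\square$

For (b), we need a matrix quadratic form whose square cannot be completed linearly.

**Lemma 14.** *For $m=2$ and some $p\le7$, and also for $m=3$ and some $p\le2$, there are Hermitian $m\times m$ matrices $H_1(\theta)$ and $H_2(\theta)$, homogeneous of total degrees one and two in $\theta\in\mathbb R^p$, with the following properties.*

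(i) *$F(\nu,\theta)=\nu^2I+2\nu H_1(\theta)+H_2(\theta)\succ O$ for all real $(\nu,\theta)\ne0$.*

(ii) *No complex matrix $X(\theta)$ linear in $\theta$ satisfies $X+X^*=2H_1$ and $X^*X\preceq H_2$ on $\mathbb R^p$.*

*Proof.* If such an $X$ exists, then $F=(\nu I+X)^*(\nu I+X)+(H_2-X^*X)$. The last term is positive semidefinite and has one variable fewer. Every positive definite matrix quadratic form has the shape (i) after a congruence. Semidefinite forms are limits of definite ones, and the cone of sums of Hermitian squares of linear matrices is closed. If the lemma failed, induction would therefore show that every positive semidefinite form belongs to this cone, in eight real variables for $m=2$ or in three for $m=3$.

For $m=3$, this contradicts Choi's nonnegative biquadratic form in $3+3$ variables that is not a sum of squares [5].

For $m=2$, we use Woronowicz's theorem [18] in its adjoint form. It provides a positive linear map $\mathcal L:\mathbb C^{4\times4}\to\mathbb C^{2\times2}$ that is not of the form $Y\mapsto\sum_j(A_j^*Y^{\mathrm T}A_j+B_j^*YB_j)$. Regard $\mathcal L(yy^*)$ as a quadratic form in $y\in\mathbb C^4=\mathbb R^8$. A sum-of-squares representation would read

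$$
u^*\mathcal L(yy^*)u=\sum_j|y^{\mathrm T}A_ju+y^*B_ju|^2 .
$$

Averaging over $y\mapsto e^{i\phi}y$ removes the cross terms and gives the excluded form of $\mathcal L$. $\square$

*Proof of Theorem 12 (b).* Take $H_1$ and $H_2$ from Lemma 14. Hermite interpolation at $s=\pm i$ gives a real matrix polynomial $N(s,\theta)$, cubic in $s$, such that $D=N/(s+1)^3$ satisfies

$$
D(i,\theta)=\tfrac12H_2(\theta),\qquad\partial_\omega D(i\omega,\theta)\big|_{\omega=1}=H_1(\theta).
$$

The coefficients of $N$ are polynomials in $\theta$ of degree at most two that vanish at the origin. Put

$$
G(s,\theta)=\frac{2s}{(s+1)^2}\big(I-D(s,\theta)\big).
$$

This system has a realization with constant Hurwitz $A$, constant $B$, and $C(\theta)$ of degree at most two. On the imaginary axis, the scalar factor has squared modulus $1-(\omega^2-1)^2/(\omega^2+1)^2$. With $\nu=\omega-1$, we get

$$
I-G^*G=F(\nu,\theta)+O(|(\nu,\theta)|^3).\tag{11}
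$$

By (i), this is positive semidefinite near $(\omega,\theta)=(1,0)$, and by conjugation also near $(-1,0)$. At the remaining frequencies, $\|G\|<1$ for small $\theta$, because $D=O(|\theta|)$ uniformly. Hence $\gamma=1$ on a small cube.

Suppose that $d^2\epsilon_d\to0$, and put $Q=\mathcal F(1+\epsilon_d,R_d;\theta)\succeq O$. The matrix $\Xi$ does not depend on $\theta$. Expand it as $\sum_j\Xi_j\nu^j$ and put $Q_{jk}=\Xi_j^*Q\Xi_k$ for $j,k\le2$. The columns of the $\Xi_j$ lie in the span of the columns of finitely many fixed values of $\Xi$. Since $Q\succeq O$, equation (1) shows that the $Q_{jk}$ are uniformly bounded. Comparing powers of $\nu$ in (1) and (11) gives

$$
\begin{aligned}
Q_{00}&=\epsilon_dI+H_2+O(|\theta|^3),\\
Q_{10}+Q_{01}&=2H_1+O(|\theta|^2),\\
Q_{11}+Q_{02}+Q_{20}&=I+O(|\theta|).
\end{aligned}
$$

Positive semidefiniteness yields $\|Q_{02}\|\le C\|Q_{00}\|^{1/2}\le C(|\theta|+1/d)$. It also yields

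$$
Q_{10}^*Q_{10}\preceq\|Q_{11}\|\,Q_{00}\preceq\big(1+C(|\theta|+1/d)\big)Q_{00}.
$$

Apply Lemma 13 with $j=1$ to $Q_{10}$, whose degree is at most $d$ for $d\ge4$. The limit is an analytic matrix $X(t)$ with $X+X^*=2H_1$ and $X^*X\preceq H_2$ for small real $t$. Then $X(0)=O$, and the linear part of $X$ contradicts (ii). $\square$

## 6. Conclusion

For the worst-case $L^2$ gain of a stable, strictly proper system with a time-invariant parameter in a box, we determined the optimal convergence exponents of polynomially parameter-dependent Lyapunov functions. The exponent is two in general and four when the peak singular value is simple. A finite SDP problem attains these exponents, and no other way of checking the constraint improves them in the worst case.

We have not decided whether the factor $\log^4d$ in Theorem 6 can be removed, and our constants are not explicit. The proofs also do not cover a time-varying parameter, since derivatives of the kernels and cutoff functions would then enter the constraint.
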